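\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bZ{\mathbb Z}
\def\bW{{\bf W}}
\def\bP{{\bf P}}
\def\bI{{\bf I}}
\def\bb{{\bf b}}
\def\bc{{\bf c}}
\def\bw{{\bf w}}
\def\bn{{\bf n}}
\def\cN{{\cal N}}
\def\cP{{\cal P}}
\def\cS{{\cal S}}
\def\eps{\varepsilon}
\def\osc{{\rm osc}}

\begin{document}
\title{\bf A Sharp Smoothness Threshold for Limits of\\ Deep Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Zhang proved that a deep ReLU network with increasing widths converges if its weight matrices are summable perturbations of the identity and its bias vectors are summable. We determine how much smoothness can be added to this conclusion. Every scalar output of the limit has second differences of size $h^{3/2}\exp(o(\sqrt{\log(1/h)}))$ in $L^2$. Conversely, in every dimension, each continuous function obeying the same bound in the uniform norm is exactly an output of a one-channel convolutional network that satisfies their hypothesis in $\ell^2$. Thus neither the exponent nor the correction factor can be improved, and the convolutional structure does not move the threshold. The correction factor is an effect of unbounded depth, and we obtain the order of its logarithm in terms of the total size of the perturbations.
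\end{abstract}

\section{Introduction}

Approximation theory explains a good part of the power of deep neural networks; see the survey \cite{DHP} and, for convolutional neural networks (CNNs), \cite{Zhou}. Its theorems usually supply a new network for each accuracy. Xu and Zhang \cite{XZ1,XZ2} instead fix one infinite sequence of weights and biases and ask whether the network converges as layers are added. For ReLU networks with increasing widths, they proved convergence in $\ell^p$ when the distances of the weight matrices from the identity and the norms of the biases are summable. They also proved convergence of one-channel CNNs under an $\ell^1$ summability condition on the masks. Later papers treat uniform convergence, other activation functions, pooling and residual networks \cite{HXZ,HZ,XZ3}.

We ask how far the conclusion of \cite{XZ2} can be strengthened. The limit is easily seen to be Lipschitz. Since the hypothesis allows any finite number of arbitrary layers, and the widths are unbounded, one might expect nothing more to be true. We show that the answer is governed by the estimate
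\begin{equation}\label{threshold}
\|f(\cdot+v)-2f+f(\cdot-v)\|\le |v|^{3/2}\exp\Bigl(o\bigl(\sqrt{\log(1/|v|)}\bigr)\Bigr),\qquad v\to0 .
\end{equation}
If $f$ is obtained by applying an output layer to the limit, then \eqref{threshold} holds in the $L^2$ norm, for every $p$ and for fully connected networks (Theorem \ref{necessary}). If a continuous $f$ satisfies \eqref{threshold} in the uniform norm, then it is obtained in this way from a one-channel CNN, with $p=2$ (Theorem \ref{sufficient}). In particular, every function of H\"older smoothness $3/2$ on $[0,1]^d$ is represented exactly, whatever $d$ is. For dyadic lacunary Fourier series the two theorems give a necessary and sufficient condition on the coefficients.

The closest earlier results concern networks with constrained norms. Huster, Chiang and Chadha \cite{HCC} bounded the total variation of the derivative along lines by the product of the $\ell^\infty$ norms of the weight matrices. Neumayer, Goujon, Bohra and Unser \cite{NGBU} obtained such a bound for every $p$ when there is one hidden layer; see also \cite{NN} for deep variation spaces. Our examples show that no bound of this kind holds for the networks of \cite{XZ2} with $p=2$. In the other direction, approximation under norm constraints is studied in \cite{JWY,SCHW,YZ}. A fixed budget suffices for H\"older smoothness above $(d+3)/2$ in \cite{YZ} and above $d/2+1$ in \cite{SCHW}. These thresholds grow with the dimension, and they refer to fully connected networks under constraints different from ours.

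There are three difficulties. First, ReLU is bounded on Besov spaces of $L^2$-smoothness below $3/2$ \cite{BM,Oswald}, but a constant cannot be lost at each of infinitely many layers. We use an equivalent seminorm that ReLU does not increase, and we track the constant of equivalence. Its ingredients are known: nonlinear interpolation \cite{Tartar}, applied to the positive part in \cite{Savare}, and functions whose derivative has bounded $r$-variation \cite{BLS}. Second, the examples must match this constant, so they must gain a full logarithm in each layer. We do this with masks that act like a truncated Hilbert transform. Third, the computations for different scales must share layers, although a layer has only one mask. We run them on separate carrier frequencies, which keeps the norm of the common mask small.

Section 2 fixes the notation. Section 3 proves the smoothness estimate. Section 4 constructs finite chains of convolutions that compute linear splines, and Section 5 assembles these chains into a single infinite CNN. In Section 6 we draw the conclusions about sharpness and compare them with the mask conditions of \cite{XZ2}.

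\section{Summable Networks and Their Outputs}

In this section we recall the setting of \cite{XZ2} and introduce the smoothness classes. Let $\Omega:=[0,1]^d$ and $\sigma(s):=\max(s,0)$. The letter $C$ denotes positive constants that depend only on $d$ and may change from place to place.

Given widths $d=m_0\le m_1\le\cdots$, matrices $\bW_n\in\bR^{m_n\times m_{n-1}}$ and vectors $\bb_n\in\bR^{m_n}$, put
$$
\cN_0(x):=x,\qquad \cN_n(x):=\sigma(\bW_n\cN_{n-1}(x)+\bb_n).
$$
Finite vectors are extended by zeros, and $\bI_{m',m}$ is the matrix of the inclusion of $\bR^m$ in $\bR^{m'}$. For a matrix, $\|\cdot\|_p$ is the norm induced by the $\ell^p$ norm. We write $p'$ for the conjugate exponent of $p\in[1,\infty]$.

\begin{definition}{\bf (Summable networks)}
The network is $p$-summable if
$$
\bW_n=\bI_{m_n,m_{n-1}}+\bP_n,\qquad \sum_{n=1}^\infty\bigl(\|\bP_n\|_p+\|\bb_n\|_p\bigr)<\infty .
$$
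The value of this sum is called its budget.
\end{definition}

Theorem 5.2 of \cite{XZ2} states that for a $p$-summable network, $\cN_n(x)$ converges in $\ell^p$ to a limit $\cN(x)$ for each $x\in\Omega$. An {\em output} of the network is a function
\begin{equation}\label{output}
f(x)=c_0+\langle\bc,\cN(x)\rangle,\qquad c_0\in\bR,\quad \bc\in\ell^{p'}.
\end{equation}

The network is a CNN if $\bW_nz=\bw^{(n)}*z$ for masks $\bw^{(n)}=(\bw^{(n)}_0,\dots,\bw^{(n)}_{s_n})$, with $m_n=m_{n-1}+s_n$. As in \cite{XZ2}, there is one channel and the lengths $s_n$ are arbitrary. More generally, we call any finitely supported $q:\bZ^D\to\bR$ a mask. We write $\hat q(\theta):=\sum_lq_le^{{\rm i}l\cdot\theta}$, and $\delta_l$ for the unit impulse at $l$. Convolution with $q$ has norm $\|\hat q\|_\infty$ on $\ell^2(\bZ^D)$. Hence a CNN satisfies
\begin{equation}\label{multiplier}
\|\bP_n\|_2\le\|\hat\bw^{(n)}-1\|_\infty .
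\end{equation}

Let $\Delta_v^2f(x):=f(x+v)-2f(x)+f(x-v)$, $\Omega_v:=\{x:x\pm v\in\Omega\}$, and
$$
\omega(f,h)_r:=\sup_{|v|\le h}\|\Delta_v^2f\|_{L^r(\Omega_v)} .
$$

\begin{definition}{\bf (Threshold classes)}
The class $\cS_r$ consists of the continuous functions $f$ on $\Omega$ such that for every $\gamma>0$,
$$
\omega(f,h)_r=O\Bigl(h^{3/2}e^{\gamma\sqrt{\log(1/h)}}\Bigr)\quad\mbox{as }h\to0 .
$$
\end{definition}

Our goal is to prove that
$$
\cS_\infty\subseteq\{\mbox{outputs of $2$-summable CNNs}\}\subseteq\bigcup_{1\le p\le\infty}\{\mbox{outputs of $p$-summable networks}\}\subseteq\cS_2 .
$$

\section{Smoothness of Limits of Networks with Increasing Widths}

In this section we prove the last inclusion by restricting the network to line segments. Let $\cP$ be the space of continuous $1$-periodic functions with finitely many linear pieces in a period, and let $\|\cdot\|$ be the norm of $L^2(0,1)$. For $g\in\cP$, with right derivative $g'$, and $r\in\{1,2\}$, define the seminorm
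$$
V_r(g):=\sup\Bigl\{\Bigl(\sum_{i=1}^n|g'(t_{i+1})-g'(t_i)|^r\Bigr)^{1/r}:\ n\ge1,\ t_1<\dots<t_n<t_{n+1}=t_1+1\Bigr\}.
$$
For $r=1$, the first assertion below is a periodic form of a lemma in \cite{HCC}.

\begin{lemma}\label{variation}
If $g\in\cP$, then $V_r(\sigma(g))\le V_r(g)$, and $\|\Delta_h^2g\|_{L^r(0,1)}\le2h^{1+1/r}V_r(g)$ for $0<h\le1$.
\end{lemma}

\begin{proof}
For the first assertion we may assume that $g$ is positive somewhere. Consider a sum in the definition of $V_r(\sigma(g))$, with the $t_i$ viewed on the circle $\bR/\bZ$. After moving the points slightly to the right, each of them either satisfies $g(t_i)>0$ or lies in the interior of a maximal arc on which $g\le0$. Points in the same arc are cyclically consecutive and have $\sigma(g)'=0$. We may therefore discard all but one of them without changing the sum.

Replace the remaining point in each arc by a random point $\tilde t_i$ uniformly distributed in that arc, and let $\tilde t_i:=t_i$ if $g(t_i)>0$. The cyclic order is preserved. Since $g$ vanishes at both ends of each arc, the mean of $g'(\tilde t_i)$ is $\sigma(g)'(t_i)$ in both cases. Jensen's inequality gives the first assertion.

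For the second, Minkowski's inequality gives $\|\Delta_h^2g\|_{L^r}\le h\|g'(\cdot+h)-g'\|_{L^r}$. With $n:=\lfloor1/h\rfloor\ge1/(2h)$,
$$
n\|g'(\cdot+h)-g'\|_{L^r}^r=\int_0^1\sum_{i=0}^{n-1}|g'(t+(i+1)h)-g'(t+ih)|^r\,dt\le V_r(g)^r,
$$
and the assertion follows.
\end{proof}

For $j\ge1$ and $0<\eps\le1/2$, we introduce the seminorms
$$
A_j(g):=2^{3j/2}\|\Delta^2_{2^{-j}}g\|,\qquad E_j(g):=\inf_{u\in\cP}\bigl\{2^{3j/2}\|g-u\|+V_2(u)\bigr\},
$$
$$
|g|_\eps:=\Bigl(\sum_{j\ge1}4^{-\eps j}A_j(g)^2\Bigr)^{1/2},\qquad [g]_\eps:=\Bigl(\sum_{j\ge1}4^{-\eps j}E_j(g)^2\Bigr)^{1/2}.
$$
All of them vanish on constants. The seminorm $|\cdot|_\eps$ comes from a semidefinite inner product and is suited to matrices, while $[\cdot]_\eps$ is suited to ReLU.

\begin{lemma}\label{renorm}
For $g\in\cP$,
$$
[\sigma(g)]_\eps\le[g]_\eps\le\eps^{-1/2}V_2(g),\qquad \frac14|g|_\eps\le[g]_\eps\le\frac3\eps|g|_\eps,
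$$
and
\begin{equation}\label{difference}
\|\Delta_h^2g\|\le4\cdot2^{-(3/2-\eps)j}[g]_\eps\quad\mbox{for }0<h\le2^{-j},\ j\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Replacing $u$ by $\sigma(u)$ and using Lemma \ref{variation}, we get $E_j(\sigma(g))\le E_j(g)$. Also $E_j(g)\le V_2(g)$ and $\sum_{j\ge1}4^{-\eps j}\le1/\eps$. This proves the first pair of inequalities. Writing $g=(g-u)+u$ and applying Lemma \ref{variation} to $u$, we find that $\|\Delta_h^2g\|\le4\cdot2^{-3j/2}E_j(g)$ for $h\le2^{-j}$. This gives \eqref{difference} and $|g|_\eps\le4[g]_\eps$.

For the remaining inequality, let $\tau\in[0,1]$, let $u_i$ be the piecewise linear interpolant of $g$ at $\tau+2^{-i}\bZ$, and let $e_i:=u_i-u_{i-1}$. Then $u_0$ is constant, and $e_i$ is a sum of nonoverlapping hat functions of half-width $2^{-i}$ and heights $-\frac12\Delta^2_{2^{-i}}g(\tau+k2^{-i})$, $k$ odd. Put
$$
\Sigma_i(\tau):=\sum_{0<k<2^i,\ k\ {\rm odd}}|\Delta^2_{2^{-i}}g(\tau+k2^{-i})|^2,\qquad\mbox{so that}\quad\int_0^1\Sigma_i\,d\tau=2^{-2i-1}A_i(g)^2 .
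$$
We have $\|e_i\|^2\le2^{-i}\Sigma_i$. Moreover, $V_2(e_i)^2$ is at most four times the sum of the squared slopes over the cells of a period, so $V_2(e_i)^2\le2\cdot4^i\Sigma_i$. Taking $u=u_j$ in the definition of $E_j$ and averaging over $\tau$, we obtain
$$
E_j(g)\le\sum_{i\le j}A_i(g)+\sum_{i>j}2^{-3(i-j)/2}A_i(g).
$$
By Young's convolution inequality,
$$
[g]_\eps\le\Bigl(\sum_{n\ge0}2^{-\eps n}+\sum_{n\ge1}2^{-(3/2-\eps)n}\Bigr)|g|_\eps\le\Bigl(\frac2\eps+1\Bigr)|g|_\eps,
$$
which completes the proof.
\end{proof}

We also need the Marcinkiewicz--Zygmund inequality \cite{MZ}: for a real matrix $\bP$ and vectors $z_k$ in a real Hilbert space,
\begin{equation}\label{MZ}
\Bigl\|\Bigl(\bigl\|\textstyle\sum_k\bP_{ik}z_k\bigr\|\Bigr)_i\Bigr\|_p\le\|\bP\|_p\,\bigl\|(\|z_k\|)_k\bigr\|_p .
\end{equation}
For $p<\infty$, apply $\bP$ to the numbers $\langle z_k,\zeta\rangle$, where $\zeta$ is a standard Gaussian vector in the span of the $z_k$, and take the mean of the $p$-th powers. For $p=\infty$ it is the triangle inequality.

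We can now prove the main result of this section.

\begin{theorem}\label{necessary}
Let $1\le p\le\infty$, let $f$ be an output \eqref{output} of a $p$-summable network, and let $T_k:=\sum_{n>k}\|\bP_n\|_p$. For each $k\ge0$ there is a constant $C_k$, depending only on $d$ and $\bW_1,\dots,\bW_k$, such that
\begin{equation}\label{quantitative}
\omega(f,h)_2\le C_k\|\bc\|_{p'}\,\eps^{-1/2}e^{12T_k/\eps}\,h^{3/2-\eps},\qquad0<h\le1,\quad0<\eps\le1/2 .
\end{equation}
Consequently, $f\in\cS_2$.
\end{theorem}

\begin{proof}
The maps $\cN_n$ are defined on all of $\bR^d$. Let $e$ be a unit vector and $z\perp e$. Let $\Gamma$ be the $1$-periodic path that equals $z+4\sqrt d\,te$ for $|t|\le1/4$ and returns linearly during $[1/4,3/4]$. The components $g_{n,i}$ of $\cN_n\circ\Gamma$ belong to $\cP$. Put $a_n:=\|([g_{n,i}]_\eps)_i\|_p$.

By Lemma \ref{variation} and the triangle inequality, $\sum_iV_2(g_{k,i})$ is bounded in terms of $d$ and $\bW_1,\dots,\bW_k$ alone. Hence $a_k\le C_k\eps^{-1/2}$. By Lemma \ref{renorm} and \eqref{MZ},
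$$
a_n\le a_{n-1}+\frac3\eps\Bigl\|\Bigl(\bigl|\textstyle\sum_l(\bP_n)_{il}\,g_{n-1,l}\bigr|_\eps\Bigr)_i\Bigr\|_p\displaystyle\le\Bigl(1+\frac{12}\eps\|\bP_n\|_p\Bigr)a_{n-1}.
$$
Thus for $n\ge k$ the function $f_n:=\langle\bc,\cN_n\rangle$ satisfies
$$
[f_n\circ\Gamma]_\eps\le C_k\|\bc\|_{p'}\eps^{-1/2}e^{12T_k/\eps}.
$$

Let $v=|v|e$ with $0<|v|\le h$. Every $x\in\Omega_v$ has the form $z+4\sqrt d\,te$ with $z\perp e$, $|z|\le\sqrt d$ and $|t\pm h'|\le1/4$, where $h':=|v|/(4\sqrt d)$. Then $\Delta_v^2f_n(x)=\Delta^2_{h'}(f_n\circ\Gamma)(t)$. We apply \eqref{difference} with $2^{-j-1}<h'\le2^{-j}$, square, and integrate over $z$. After enlarging $C_k$, this gives \eqref{quantitative} for $f_n$, and Fatou's lemma gives it for $f$.

Finally, given $\gamma>0$, choose $k$ with $12T_k\le\gamma^2$ and, for small $h$, take $\eps:=\gamma/\sqrt{\log(1/h)}$. Then \eqref{quantitative} yields $\omega(f,h)_2=O(h^{3/2}e^{3\gamma\sqrt{\log(1/h)}})$.
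\end{proof}

\section{Finite Chains of Convolutions}

This section provides the building blocks for the converse. For the moment we work on lattices $\bZ^D$ of arbitrary dimension and do not require the masks to be close to $\delta_0$. A {\em new direction} is a coordinate vector that has not yet been used.

A {\em feature map} is a family $F=(F_l)_{l\in\bZ^D}$ of continuous functions on $\Omega$, all but finitely many of which are constant. We set
$$
\|F\|_\osc:=\Bigl(\sum_l(\max F_l-\min F_l)^2\Bigr)^{1/2}.
$$
A {\em step} with mask $q$ leads from $F$ to $G$ if for every site $l$ there is $\tau_l\in\bR$ such that $G_l-\sigma((q*F)_l+\tau_l)$ is constant. This relation is unaffected by adding constants to the components of $F$ or $G$. By choosing $\tau_l$ very large or very negative, we may keep $(q*F)_l$ unchanged or switch the site off. Clearly
\begin{equation}\label{oscillation}
\|G\|_\osc\le\|q*F\|_\osc\le\|q\|_1\|F\|_\osc .
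\end{equation}

\begin{definition}{\bf (Chains)}
Let $F^0$ have the component $x_a$ at the site $ae_1$, $1\le a\le d$, and vanish elsewhere. A chain of length $L\ge1$ consists of steps from $F^{i-1}$ to $F^i$ with masks $q^i$, and positive bounds $K_i\ge\|\hat q^i\|_\infty$, $1\le i\le L$. It computes $g$ at cost at most $K$ if $g-\langle c,F^L\rangle$ is constant for a finitely supported $c$ with $\|c\|_2K_1\cdots K_L\le K$. Its spread is
$$
\max_{1\le i\le L}\frac{\|q^i*F^{i-1}\|_\osc}{K_1\cdots K_i}.
$$
\end{definition}

The cost will control the output layer, and the spread will control the biases. Two simple operations will be used repeatedly. For both we take the $\ell^1$ norms of the masks as the bounds.

{\em Mixing.} Suppose that $F$ vanishes outside the sites $l+ae$, $1\le a\le A$, where $e$ is a coordinate vector and $l$ has zero $e$-coordinate. Given a matrix $M$ and a new direction $e'$, the mask $\sum_{a',a}M_{a'a}\delta_{a'e'-ae}$ produces $\sum_aM_{a'a}F_{l+ae}$ at the site $l+a'e'$. We switch off all other sites. By repeating this, a fixed ReLU network can be applied to all the vectors $(F_{l+ae})_a$ at once. The number of steps and their bounds depend only on that network.

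{\em Changing signs.} For any signs $s_l$, two steps with bound $2$ lead from $(F_l)$ to $(s_lF_l)$. Indeed, apply $\delta_0-\delta_e$ with a new direction $e$ and switch off one of the sites $l$, $l+e$. Then apply $\delta_0+\delta_{-e}$ and keep the sites with zero $e$-coordinate.

We also need two families of masks. The first is that of Rudin and Shapiro \cite{Rudin}. For the second, let $\pi_\pm:=\frac12\delta_0\pm\frac14(\delta_1+\delta_{-1})$. For $A\subseteq\{1,\dots,n\}$ and $t\in\bZ^n$, put
$$
\Pi_A(t):=\prod_{a\in A}\pi_-(t_a)\prod_{a\notin A}\pi_+(t_a),\qquad\chi_A(t):=\prod_{a\in A}(-1)^{t_a}.
$$

\begin{lemma}\label{masks}
Let $B\subset\bZ^n$ be a product of finite intervals.
\begin{enumerate}
\item If $|B|$ is a power of $2$, there is a mask $\rho$, equal to $\pm1$ on $B$ and zero elsewhere, with $\|\hat\rho\|_\infty\le\sqrt{2|B|}$. We call it a flat mask on $B$.
\item We have $\hat\Pi_A\ge0$ and $\sum_A\hat\Pi_A=1$. Moreover, $\Pi_A*\chi_A=\chi_A$, $\Pi_{A'}*\chi_A=0$ for $A'\ne A$, and $\sum_{A'}|\Pi_{A'}*(1_B\chi_A)|\le1$ everywhere.
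\end{enumerate}
\end{lemma}

\begin{proof}
If $|B|=2^s$, then $B$ is a translate of the set of $2^s$ distinct subset sums of some vectors $v_1,\dots,v_s$. Start with $P_0=Q_0=\delta_0$, and set $P_i:=P_{i-1}+\delta_{v_i}*Q_{i-1}$ and $Q_i:=P_{i-1}-\delta_{v_i}*Q_{i-1}$. The parallelogram law gives $|\hat P_s|^2+|\hat Q_s|^2=2^{s+1}$, and we let $\rho$ be a translate of $P_s$.

The second part reduces to $n=1$ by taking products. There $\hat\pi_\pm(\theta)=(1\pm\cos\theta)/2$, and
$|\pi_+*z|(t)+|\pi_-*z|(t)=\max(|z_t|,|z_{t-1}+z_{t+1}|/2)$ for every real sequence $z$.
\end{proof}

Let $H(s):=\max(1-|s|,0)$. The next lemma is the source of the correction factor in \eqref{threshold}. It is modelled on the fact that the Hilbert transform turns a corner $|s|$ into a multiple of $s\log(1/|s|)$, from which ReLU makes a steeper corner.

\begin{lemma}\label{amplify}
Let $N=2^j$, and let $k,b$ be positive integers with $kb\le j$. Let $y:\Omega\to[-N,N]$ be continuous, viewed as a feature map with one site. Then $k+4$ steps lead from $y$ to $(H(y-l))_{l\in\bZ}$. Their masks do not depend on $y$ and admit bounds with product $64\pi\sqrt N\,(270/b)^k$.
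\end{lemma}

\begin{proof}
A flat mask on $[-4N,4N)\cap\bZ$ and a change of signs, with ReLU applied in the last step, give $U_l:=\sigma(y-l)$ for $-4N\le l<4N$. These three steps have bounds with product $16\sqrt N$.

For a sequence $\alpha$ supported in $[-N,N)$, define
$$
g_\alpha(s):=\int_0^s\alpha_{\lfloor u\rfloor}\,du,\qquad G^\alpha_l:=g_\alpha(y-l).
$$
The component $G^\alpha_l$ is constant for $|l|\ge2N$, and up to a constant
\begin{equation}\label{fromU}
G_l^\alpha=\sum_i\alpha_i(U_{l+i}-U_{l+i+1}),\qquad|l|<2N .
\end{equation}

We first observe how to pass between two such maps. Suppose that $\hat\alpha$ has no zero and $|\hat\beta|\le\kappa|\hat\alpha|$. Subtract from every component its value at $x=0$. Then all the maps have finite support, and $G^\alpha$ is the convolution of $G^{\delta_0}$ with $(\alpha_{-i})_i$. Hence $G^\beta$ is the convolution of $G^\alpha$ with the real sequence whose symbol is $\hat\beta(-\theta)/\hat\alpha(-\theta)$. At the sites $|l|<2N$, only its coefficients of index at most $4N$ in absolute value are used. A de la Vall\'ee Poussin mean retains these coefficients and increases the uniform norm of the symbol by a factor of at most $3$. So there is a mask $q$ such that
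\begin{equation}\label{transfer}
\|\hat q\|_\infty\le3\kappa,\qquad(q*G^\alpha)_l-G^\beta_l\ \mbox{ is constant for }|l|<2N .
\end{equation}

Let $\varphi^m_i:=\max(1-|i|/m,0)$, and let $\psi^m$ be the restriction of $\varphi^m$ to $i\ge0$. It suffices to estimate their symbols for $0<\theta\le\pi$. The formulas for the Fej\'er kernel and its conjugate read
$$
\hat\varphi^m=\frac{\sin^2(m\theta/2)}{m\sin^2(\theta/2)},\qquad{\rm Re}\,\hat\psi^m=\frac{1+\hat\varphi^m}2,\qquad{\rm Im}\,\hat\psi^m=\frac{m\sin\theta-\sin m\theta}{4m\sin^2(\theta/2)} .
$$
Thus $\hat\psi^m(\theta)$ lies in the closed first quadrant. If $m\theta\le\pi$, its real part is at least $2m/\pi^2$. If $m\theta>\pi$, then $m\ge2$ and $m\sin(\theta/2)\ge\sqrt2$, so that
$$
\theta|\hat\psi^m|\ge|(1-e^{{\rm i}\theta})\hat\psi^m|=\Bigl|1-\frac1m\sum_{n=1}^me^{{\rm i}n\theta}\Bigr|\ge1-\frac1{\sqrt2}.
$$
Also $\hat\varphi^m\le\min(m,\pi^2/(m\theta^2))$. We conclude that
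\begin{equation}\label{symbols}
|\hat\psi^m|\ge\frac15\min(m,1/\theta),\qquad\sum_{1\le2^i\le M}\hat\varphi^{2^i}\le4\pi\min(M,1/\theta).
\end{equation}

For $1\le t\le k$, let $\alpha^t$ and $\beta^t$ be the sums of $\psi^{2^i}$ and of $\varphi^{2^i}$, respectively, over $(k-t)b\le i<(k-t+1)b$. Since $\beta^t\ge0$ and $\alpha^t$ is its restriction to the nonnegative integers,
\begin{equation}\label{fold}
\sigma(g_{\beta^t})=g_{\alpha^t}.
\end{equation}
Let $\beta^{k+1}:=\delta_{-1}-\delta_0$, so that $g_{\beta^{k+1}}=H-1$. A sum of points of the first quadrant has modulus at least $1/\sqrt2$ times the sum of their moduli. With $M:=2^{(k-t)b}$, we therefore get from \eqref{symbols} that
$$
|\hat\beta^{t+1}|\le4\pi\min(M,1/\theta)\le\frac{90}b|\hat\alpha^t|,\qquad1\le t\le k,
$$
where for $t=k$ the first inequality follows from $|\hat\beta^{k+1}|\le2$.

By \eqref{fromU} and \eqref{fold}, one step leads from $U$ to $G^{\alpha^1}$. Its symbol has modulus $|1-e^{{\rm i}\theta}||\hat\beta^1|\le4\pi$. By \eqref{transfer} and \eqref{fold}, steps with bound $270/b$ lead from $G^{\alpha^t}$ to $G^{\alpha^{t+1}}$ for $t<k$, and from $G^{\alpha^k}$ to $G^{\beta^{k+1}}$. In each of these steps the sites $|l|\ge2N$ are switched off.
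\end{proof}

We now pass to $d$ variables. Put $x_0:=0$, and let $\xi_1,\dots,\xi_r$ be the $r=d(d+1)/2$ linear forms $x_{a'}-x_a$, $0\le a<a'\le d$. Define
$$
\Lambda(x):=\min_{1\le i\le r}H(\xi_i(x)).
$$
This is the nodal basis function of the Kuhn triangulation. The use of these functions, split into residue classes, follows Yarotsky \cite{Yarotsky}. The final averaging over signs in the next proof is a discrete version of a familiar device for random ReLU features \cite{CS}.

\begin{lemma}\label{lookup}
Let $N,k,b$ be as in Lemma \ref{amplify}. Let $\bn$ range over the points of $\{0,\dots,N\}^d$ in one residue class modulo $2\bZ^d$, and let $0\le c_\bn\le1$. Then
$$
g(x):=\sum_\bn c_\bn\Lambda(Nx-\bn)
$$
is computed by a chain of length at most $k+C$ and spread at most $C$, at cost at most $CN^{3/2}(270/b)^k$.
\end{lemma}

\begin{proof}
A mixing step with $N\le K_1\le CN$ produces $y_i:=N\xi_i(x)$, $1\le i\le r$. We apply Lemma \ref{amplify} in new directions. Its masks do not move the index $i$, so the same steps give $H(y_i-l)$ at the site $(i,l)$ for all $i$. We keep only the sites with $|l|\le N$ and $l\equiv\xi_i(\bn)\pmod2$, a condition that does not depend on $\bn$.

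Fix $x$. For each $i$, at most one retained value is nonzero. Let $l_i$ be its index and $h_i$ its value; if there is none, take any retained index and $h_i=0$. Put
$$
h:=\min_ih_i,\qquad A:=\{(i,l_i):1\le i\le r\},\qquad A_\bn:=\{(i,\xi_i(\bn)):1\le i\le r\}.
$$
The sets $A_\bn$ are distinct. We have $g(x)=c_Ah$, where $c_A:=c_\bn$ if $A=A_\bn$ for some $\bn$, and $c_A:=0$ otherwise.

Take one new direction for each pair $(i,l)$ with $|l|\le N$, and let $n$ be their number. Let $B:=\{0,\dots,M-1\}^n$, where $M\ge4n$ is a power of $2$. A flat mask on $B$ and a change of signs put $H(y_i-l)(-1)^{t_{(i,l)}}$ at the site $(i,l,t)$, for each retained $(i,l)$ and each $t\in B$. Next apply a flat mask $\rho$ on $[-2N,2N)\cap\bZ$ in the variable $l$, and keep $0\le l<N$. The value at $(i,l,t)$ becomes
$$
h_i\,\rho_{l-l_i}(-1)^{t_{(i,l_i)}}.
$$
The function $\frac12(|u+v|-|u-v|)={\rm sgn}(uv)\min(|u|,|v|)$ is a ReLU network. Applying it $r-1$ times by mixing over $i$, we obtain the feature map
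$$
Z_{(l,t)}=h\,\chi_A(t)\prod_{i=1}^r\rho_{l-l_i},\qquad0\le l<N,\quad t\in B,
$$
which vanishes at the other sites.

The last mask is $Q:=\sum_\bn c_\bn\Pi_{A_\bn}$, acting in the variable $t$. By Lemma \ref{masks} it admits the bound $1$, and $Q*Z=c_AZ$ for $t\in B':=\{1,\dots,M-2\}^n$. Since $\chi_A$ takes each sign on half of $B'$,
$$
g(x)=\frac2{N|B'|}\sum_{l=0}^{N-1}\sum_{t\in B'}\sigma\bigl((Q*Z)_{(l,t)}\bigr).
$$
The coefficient vector here has norm $2/\sqrt{N|B'|}$, and $|B'|\ge|B|/2$. This compensates the product $4\sqrt{N|B|}$ of the bounds for the last two flat masks. The claims on length and cost follow.

It remains to bound the spread. For the first step we use \eqref{oscillation} and $\|F^0\|_\osc=\sqrt d$. Consider a later step $\nu$, up to and including the last flat mask. The part $Y$ of $q^\nu*F^{\nu-1}$ with a given index $i$ is a function of $\xi_i(x)$ alone, on an interval of length at most $2$. As an $\ell^2$-valued function it is Lipschitz with constant $K_1\cdots K_\nu$. By the Cauchy--Schwarz inequality,
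$$
\|Y\|_\osc^2\le2\int\|Y'(s)\|_2^2\,ds\le4(K_1\cdots K_\nu)^2 .
$$
So the ratio defining the spread is at most $2\sqrt r$ at these steps. By \eqref{oscillation}, the mixing steps that follow do not increase it. Finally, $|Q*Z|\le1$ by Lemma \ref{masks}, and $Q*Z$ is supported on at most $N(M+2)^n\le2N|B|$ sites. The product of all the bounds is at least $\sqrt{N|B|}$, because $K_1\ge N\ge b^k$. Hence the last ratio is bounded as well.
\end{proof}

\section{Convolutional Neural Networks with Prescribed Limits}

In this section we realize chains inside a CNN whose masks are close to $\delta_0$. The essential point of the first lemma is that any number of chains, of different lengths, can share one budget.

\begin{lemma}\label{share}
Consider a CNN of finite depth whose first $d$ components are $x_1,\dots,x_d$. For $1\le\kappa\le n$, let $g_\kappa$ be computed at cost at most $K^{(\kappa)}$ by a chain of length $L_\kappa$ and spread at most $R$, where $R\ge\sqrt d$. Let $a_\kappa>0$ with $\sum_\kappa a_\kappa\le1$, and let $0<\eta\le1$. Then finitely many layers can be appended so that:
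\begin{enumerate}
\item their masks and biases satisfy $\bw_0=1$, $\sum\|\hat\bw-1\|_\infty\le C\eta$ and $\sum\|\bb\|_2\le2R\eta$;
\item the components already present do not change;
\item each $g_\kappa$ is a constant plus a linear combination of the new components, with coefficient vector of $\ell^2$ norm at most $2K^{(\kappa)}a_\kappa^{-1}\eta^{-2}(2L_\kappa/\eta)^{L_\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Normalizing the chains.} We place all chains on one lattice $\bZ^D$. By positive homogeneity of $\sigma$ we may assume that all bounds $K_i$ equal $1$, so the final coefficient vector of chain $\kappa$ has norm at most $K^{(\kappa)}$. We add constants so that every component of every $F^{\kappa,i}$ has minimum zero. Let $Y^{\kappa,i}:=q^{\kappa,i}*F^{\kappa,i-1}$ and $\bar Y^{\kappa,i}_l:=\max_\Omega|Y^{\kappa,i}_l|$. Moving $\tau_l$ to the nearest point of $[-\max Y_l,-\min Y_l]$ changes $\sigma(Y_l+\tau_l)$ by a constant and makes its minimum zero. Therefore
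\begin{equation}\label{normal}
F^{\kappa,i}=\sigma(Y^{\kappa,i}+\tau^{\kappa,i}),\qquad|\tau^{\kappa,i}_l|\le\bar Y^{\kappa,i}_l,\qquad\|\bar Y^{\kappa,i}\|_2\le2R .
\end{equation}
The last bound holds because $\|Y^{\kappa,i}\|_\osc\le R$ and $\|Y^{\kappa,i}(0)\|_2\le\|F^{\kappa,i-1}\|_\osc\le R$. All these arrays have finite support.

We first construct the layers on a lattice with sites $(a,l,t,u)$, where $a\in\bZ$, $l\in\bZ^D$ and $t\in\bZ^n$. The {\em address} $u$ has coordinate directions $e_+$, $e_-$ and $e_{\kappa,i}$, $0\le i\le L_\kappa$. The existing components $X_a\ge0$ are placed at $(a,0,0,0)$. Each mask will be $\delta_0$ plus a perturbation. The perturbations and the biases will be supported on nonzero addresses with nonnegative coordinates. Hence the state always vanishes unless $u\ge0$, and it never changes at $u=0$. Put
$$
u_{\kappa,i}:=e_++e_-+e_{\kappa,0}+\dots+e_{\kappa,i},\qquad B_i:=\{i,\dots,M-1-i\}^n,
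$$
$$
\lambda_{\kappa,i}:=a_\kappa\eta^2|B_0|^{-1/2}\Bigl(\frac\eta{2L_\kappa}\Bigr)^i,
$$
where $M\ge4n\max_\kappa L_\kappa$ is a power of $2$. We shall arrange that, for all $l\in\bZ^D$ and $t\in B_i$, the value at $(0,l,t,u_{\kappa,i})$ becomes and remains
\begin{equation}\label{target}
\lambda_{\kappa,i}\,F^{\kappa,i}_l\,\frac{1+(-1)^{t_\kappa}}2 .
\end{equation}
Biases are zero unless specified.

{\em Two initial layers.} Let $\rho$ be a flat mask on $B_0$. The first perturbation is
$$
\eta|B_0|^{-1/2}\sum_{t\in B_0}\rho_t\bigl(\delta_{(0,0,t,e_+)}-\delta_{(0,0,t,e_-)}\bigr).
$$
After this layer, the values at $(a,0,t,e_+)$ and $(a,0,t,e_-)$ add up to $\eta|B_0|^{-1/2}X_a$ for $t\in B_0$. The second perturbation is
$$
\eta\sum_\kappa a_\kappa\sum_{a=1}^d\bigl(\delta_{(-a,\,ae_1,\,0,\,e_{\kappa,0}+e_+)}+\delta_{(-a,\,ae_1,\,0,\,e_{\kappa,0}+e_-)}\bigr).
$$
It delivers $\lambda_{\kappa,0}F^0_l$ to $(0,l,t,u_{\kappa,0})$ for $t\in B_0$. We use the bias $-\lambda_{\kappa,0}$ at those of these sites where $l\in\{e_1,\dots,de_1\}$ and $t_\kappa$ is odd. This gives \eqref{target} for $i=0$. The symbols of the two perturbations are bounded by $3\eta$ and $2d\eta$, and the bias has norm at most $\sqrt d\,\eta^2\le R\eta$.

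{\em The shared layers.} Let $P$ be a common multiple of the $L_\kappa$. We append $P$ further layers and divide them, for each $\kappa$, into $L_\kappa$ consecutive groups of equal size. A layer that belongs to group $i(\kappa)$ of chain $\kappa$, $1\le\kappa\le n$, has the perturbation
$$
\frac\eta P\sum_\kappa\delta_0\otimes q^{\kappa,i(\kappa)}\otimes\Pi_{\{\kappa\}}\otimes\delta_{e_{\kappa,i(\kappa)}} .
$$
By Lemma \ref{masks}, its symbol is bounded by $(\eta/P)\sum_\kappa\hat\Pi_{\{\kappa\}}\le\eta/P$.

Fix $\kappa$ and $i\ge1$. Before group $i$, the direction $e_{\kappa,i}$ has not been used, so the state at address $u_{\kappa,i}$ is zero. A term that shifts the address by $e$ can contribute to $u_{\kappa,i}$ only if $u_{\kappa,i}-e\ge0$. During group $i$ the only such term has $e=e_{\kappa,i}$, and it reads from $u_{\kappa,i-1}$. After group $i$ there is no such term. For the same reason the shared layers do not change the state at $u_{\kappa,0}$.

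Assume \eqref{target} for $i-1$, and let $\mu:=\eta\lambda_{\kappa,i-1}/(2P)$. The mask $\Pi_{\{\kappa\}}$ is supported in $\{-1,0,1\}^n$, annihilates constants, and preserves $(-1)^{t_\kappa}$. Thus each layer of group $i$ adds $\mu(-1)^{t_\kappa}Y^{\kappa,i}_l$ at the site $(0,l,t,u_{\kappa,i})$, $t\in B_i$. In each of these layers we give this site the bias $\mu\tau^{\kappa,i}_l$ if $t_\kappa$ is even, and $-\mu\bar Y^{\kappa,i}_l$ if $t_\kappa$ is odd. Starting from $z=0$, the map $z\mapsto\sigma(z+\mu w)$ produces $(P/L_\kappa)\mu\,\sigma(w)=\lambda_{\kappa,i}\sigma(w)$ after $P/L_\kappa$ iterations. Together with \eqref{normal}, this proves \eqref{target} for $i$.

By \eqref{normal} and $\lambda_{\kappa,i-1}\le a_\kappa|B_0|^{-1/2}$, the bias of each shared layer has norm at most $R\eta/P$. At the end, each $\lambda_{\kappa,L_\kappa}F^{\kappa,L_\kappa}_l$ is present at $|B_{L_\kappa}|/2\ge|B_0|/4$ sites. Averaging over these copies gives a coefficient vector for $g_\kappa$ of norm at most $2K^{(\kappa)}/(\lambda_{\kappa,L_\kappa}|B_0|^{1/2})$, which is the stated bound.

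{\em Returning to one dimension.} List the coordinates of a site as $z_0,z_1,\dots$, with $z_0=a$ and the address last, and map the site to $\sum_iz_iJ^i\in\bZ$. This map is additive. Only finitely many sites occur in the masks, the biases and the convolutions above. For a large integer $J$, the map is injective on them and sends those with nonzero address to integers larger than the original width. It therefore transports the whole computation to $\bZ$, with masks supported on the nonnegative integers and $\bw_0=1$. The symbol of a transported perturbation is the original symbol evaluated at $(\theta,J\theta,J^2\theta,\dots)$, so its bound persists. Finally, we pad the masks with zeros so that each bias fits within the width of its layer.
\end{proof}

The hyperplanes $2^j\xi_i(x)\in\bZ$ divide $\Omega$ into the simplices of the Kuhn triangulation with mesh $2^{-j}$. A continuous function $g$ that is affine on each simplex is called a {\em spline of level $j$}. It has the nodal expansion $g(x)=\sum_\bn g(2^{-j}\bn)\Lambda(2^jx-\bn)$. We now balance the gain in Lemma \ref{amplify} against the loss in Lemma \ref{share}.

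\begin{lemma}\label{splines}
Let $0<\eta\le1$, and let $g_j$ be a spline of level $j$ for each $j$ in a finite set of positive integers. To a CNN as in Lemma \ref{share} one can append layers with $\bw_0=1$ and $\sum(\|\hat\bw-1\|_\infty+\|\bb\|_2)\le C\eta$, leaving the existing components unchanged, so that each $g_j$ is a constant plus a linear combination of the new components, with coefficient vector $\bc_j$ satisfying
\begin{equation}\label{readout}
\|\bc_j\|_2\le\|g_j\|_\infty\,2^{3j/2}\,(Cj/\eta)^Ce^{-\sqrt{\eta j}/60}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\|g_j\|_\infty=1$. Split the nodal expansion of $g_j$ by residue class and by the sign of the coefficient. This gives $2^{d+1}$ functions, each of which is, up to sign, of the form in Lemma \ref{lookup}. Apply that lemma with
$$
k:=\max\bigl(1,\lfloor\sqrt{\eta j}/60\rfloor\bigr),\qquad b:=\lfloor j/k\rfloor\ge j/(2k).
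$$
Then apply Lemma \ref{share} to all the resulting chains, giving the weight $2^{-d-2}j^{-2}$ to each chain of level $j$. We obtain
$$
\|\bc_j\|_2\le\frac{Cj^2}{\eta^2}\,2^{3j/2}\Bigl(\frac{540k}j\Bigr)^k\Bigl(\frac{2(k+C)}\eta\Bigr)^{k+C}\le2^{3j/2}(Cj/\eta)^C\Bigl(\frac{1080k^2}{\eta j}\Bigr)^k .
$$
If $\eta j\ge3600$, the last factor is at most $(3/10)^k\le e^{1-\sqrt{\eta j}/60}$. Otherwise $k=1$, and \eqref{readout} follows by enlarging $C$.
\end{proof}

All is now in place for the construction.

\begin{theorem}\label{sufficient}
Let $d\ge1$, $f\in\cS_\infty$ and $T>0$. There is a CNN with $\bw^{(n)}_0=1$ for all $n$ and
$$
\sum_{n=1}^\infty\bigl(\|\hat\bw^{(n)}-1\|_\infty+\|\bb_n\|_2\bigr)\le T
$$
of which $f$ is an output. In particular, this CNN is $2$-summable.
\end{theorem}

\begin{proof}
Let $I_jf$ be the spline of level $j$ that interpolates $f$ at the nodes. The triangulations are nested, so $g_1:=I_1f$ and $g_j:=I_jf-I_{j-1}f$, $j\ge2$, are splines of their respective levels, and $f=\sum_jg_j$ uniformly. Every new node of level $j$ is the midpoint of an edge of level $j-1$. Hence $\|g_j\|_\infty\le\frac12\omega(f,\sqrt d\,2^{-j})_\infty$ for $j\ge2$, and
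$$
2^{3j/2}\|g_j\|_\infty=O(e^{\gamma\sqrt j})\quad\mbox{for every }\gamma>0 .
$$
Thus, for each fixed $\eta$, the right-hand side of \eqref{readout} is at most $j^{-2}$ for all large $j$.

Let $\eta_\nu:=2^{-\nu}\eta_0$ with $0<\eta_0\le1$. Choose integers $1=j_1<j_2<\cdots$ such that this bound holds with $\eta=\eta_\nu$ whenever $\nu\ge2$ and $j\ge j_\nu$. Starting from $\cN_0$, apply Lemma \ref{splines} for $\nu=1,2,\dots$ to the levels $j_\nu\le j<j_{\nu+1}$, with $\eta=\eta_\nu$. The sum in the statement is at most $C\eta_0$, which does not exceed $T$ if $\eta_0$ is small. By \eqref{multiplier}, the CNN is $2$-summable and has a limit $\cN$.

The components present at the end of a stage never change again. Therefore
$$
g_j(x)-g_j(0)=\langle\bc_j,\cN(x)-\cN(0)\rangle,\qquad j\ge1 .
$$
Since $\sum_j\|\bc_j\|_2<\infty$, the series $\bc:=\sum_j\bc_j$ converges in $\ell^2$. Summing over $j$ gives $f(x)=f(0)-\langle\bc,\cN(0)\rangle+\langle\bc,\cN(x)\rangle$.
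\end{proof}

\section{Sharpness of the Threshold}

We finally combine the two theorems. They give a complete answer for the lacunary series
\begin{equation}\label{lacunary}
f(x)=\sum_{j=1}^\infty a_j\cos(2^{j+1}\pi x_1),\qquad\sum_j|a_j|<\infty .
\end{equation}

\begin{theorem}\label{equivalence}
For $f$ given by \eqref{lacunary}, the following are equivalent:
\begin{enumerate}
\item $f$ is an output of a $p$-summable network for some $p\in[1,\infty]$;
\item $f$ is an output of a $2$-summable CNN;
\item $|a_j|=O(2^{-3j/2}e^{\gamma\sqrt j})$ for every $\gamma>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $v:=2^{-j-1}e_1$. The operator $\Delta_v^2$ multiplies each cosine in \eqref{lacunary} by a constant, and the $j$-th by $-4$. The cosines are orthogonal on $1/4\le x_1\le3/4$. Integrating $\Delta_v^2f$ against the $j$-th one over this set gives
\begin{equation}\label{coefficient}
|a_j|\le\omega(f,2^{-j-1})_1\le\omega(f,2^{-j-1})_2 .
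\end{equation}
So the first statement implies the third by Theorem \ref{necessary}.

On the other hand, $\omega(f,h)_\infty\le C\sum_j|a_j|\min(1,4^jh^2)$. Using $\sqrt j\le\sqrt J+\sqrt{|j-J|}$ with $J:=\log_2(1/h)$, we see that
\begin{equation}\label{modulus}
|a_j|=O\bigl(2^{-3j/2}e^{\gamma\sqrt j}\bigr)\quad\mbox{implies}\quad\omega(f,h)_\infty=O\bigl(h^{3/2}e^{\gamma\sqrt{\log_2(1/h)}}\bigr).
\end{equation}
So the third statement implies the second by Theorem \ref{sufficient}. The second trivially implies the first.
\end{proof}

Take $a_j=2^{-3j/2}e^{\gamma_j\sqrt j}$ with $\gamma_j\to0$ arbitrarily slowly. By \eqref{coefficient}, the term $o(\sqrt{\log(1/h)})$ in the conclusion of Theorem \ref{necessary} cannot be replaced by any one function of that order, even for CNNs. The hypothesis of Theorem \ref{sufficient} is equally sharp.

\begin{corollary}
Let $\alpha,\beta,\gamma>0$. All continuous $f$ with $\omega(f,h)_\infty=O(h^\alpha)$ are outputs of summable networks if and only if $\alpha\ge3/2$. All continuous $f$ with
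$$
\omega(f,h)_\infty=O\bigl(h^{3/2}\exp(\gamma(\log(1/h))^\beta)\bigr)
$$
are such outputs if and only if $\beta<1/2$. Both statements remain true if only $2$-summable CNNs are allowed.
\end{corollary}

\begin{proof}
If $\alpha\ge3/2$ or $\beta<1/2$, the corresponding class is contained in $\cS_\infty$. Otherwise, by \eqref{modulus}, it contains the series \eqref{lacunary} with $a_j=2^{-3j/2}e^{\gamma\sqrt{j\log2}}$, which is excluded by Theorem \ref{equivalence}.
\end{proof}

The estimates also match in their dependence on the budget.

\begin{corollary}
Let $0<T\le1$. Let $K_j(T)$ be the infimum of $\|\bc\|_2$ over all representations \eqref{output} of $g_j(x):={\rm dist}(2^jx_1,2\bZ)$ by $2$-summable networks of budget at most $T$. There is $c>0$, depending only on $d$, such that for all sufficiently large $j$,
$$
2^{3j/2}e^{-13\sqrt{Tj}}\le K_j(T)\le2^{3j/2}e^{-c\sqrt{Tj}} .
$$
The same bounds hold if the infimum is restricted to CNNs.
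\end{corollary}

\begin{proof}
For $v=2^{-j}e_1$ we have $\Delta_v^2g_j=2-4g_j$, so $\omega(g_j,2^{-j})_2\ge1$ when $j\ge3$. The lower bound follows from \eqref{quantitative} with $k=0$ and $\eps=\sqrt{T/j}$, since $12+\log2<13$. For the upper bound, note that $g_j$ is a spline of level $j$. Apply Lemma \ref{splines} with $\eta=T/C$, and continue the network with identity layers.
\end{proof}

We close by comparing these results with the mask conditions of \cite{XZ2}. Theorem 6.2 of that paper assumes summable biases, convergence of $\prod_n\bw^{(n)}_0$ to a nonzero limit, and $\sum_n\sum_{i\ge1}|\bw^{(n)}_i/\bw^{(n)}_0|<\infty$. The products $\prod_{i\le n}\|\bw^{(i)}\|_1$ are then bounded, and the argument of \cite{HCC} applies. In the notation of the proof of Theorem \ref{necessary}, Lemma \ref{variation} gives
$$
\sum_iV_1(g_{n,i})\le\|\bw^{(n)}\|_1\sum_iV_1(g_{n-1,i}),
$$
and hence $\omega(f,h)_1=O(h^2)$ for every output. By \eqref{coefficient}, the Weierstrass function with $a_j=2^{-\alpha j}$, $3/2\le\alpha<2$, is not an output of any such CNN. By Theorem \ref{equivalence}, it is an output of a CNN covered by the general Theorem 5.2 of \cite{XZ2}. Thus bounding the norm of a Toeplitz matrix by the $\ell^1$ norm of its mask costs half a derivative.

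The same argument applies to $2$-summable CNNs with bounded mask lengths, because $\|\bw^{(n)}-\delta_0\|_1\le\sqrt{s_n+1}\,\|\bP_n\|_2$. Unbounded lengths are therefore unavoidable in Theorem \ref{sufficient}. Our masks are very long, and we have not tried to minimize their growth. We also do not claim that Theorem \ref{necessary} is sharp for an individual $p\ne2$.

{\small
\begin{thebibliography}{99}
\bibitem{BLS} G. Bourdaud, M. Lanza de Cristoforis and W. Sickel, Superposition operators and functions of bounded $p$-variation, {\em Rev. Mat. Iberoamericana} {\bf 22} (2006), 455--487.
\bibitem{BM} G. Bourdaud and Y. Meyer, Fonctions qui op\`erent sur les espaces de Sobolev, {\em J. Funct. Anal.} {\bf 97} (1991), 351--360.
\bibitem{CS} Y. Cho and L. K. Saul, Kernel methods for deep learning, {\em Advances in Neural Information Processing Systems} {\bf 22} (2009).
\bibitem{DHP} R. DeVore, B. Hanin and G. Petrova, Neural network approximation, {\em Acta Numerica} {\bf 30} (2021), 327--444.
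\bibitem{HXZ} W. Huang, Y. Xu and H. Zhang, Convergence of deep neural networks with general activation functions and pooling, arXiv:2205.06570.
\bibitem{HZ} W. Huang and H. Zhang, Convergence analysis of deep residual networks, arXiv:2205.06571.
\bibitem{HCC} T. Huster, C.-Y. J. Chiang and R. Chadha, Limitations of the Lipschitz constant as a defense against adversarial examples, arXiv:1807.09705.
\bibitem{JWY} Y. Jiao, Y. Wang and Y. Yang, Approximation bounds for norm constrained neural networks with applications to regression and GANs, {\em Appl. Comput. Harmon. Anal.} {\bf 65} (2023), 249--278.
\bibitem{MZ} J. Marcinkiewicz and A. Zygmund, Quelques in\'egalit\'es pour les op\'erations lin\'eaires, {\em Fund. Math.} {\bf 32} (1939), 115--121.
\bibitem{NN} J. Nakhleh and R. D. Nowak, Deep neural variation spaces: a unifying perspective on depth and complexity, arXiv:2607.05546.
\bibitem{NGBU} S. Neumayer, A. Goujon, P. Bohra and M. Unser, Approximation of Lipschitz functions using deep spline neural networks, arXiv:2204.06233.
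\bibitem{Oswald} P. Oswald, On the boundedness of the mapping $f\to|f|$ in Besov spaces, {\em Comment. Math. Univ. Carolin.} {\bf 33} (1992), 57--66.
\bibitem{Rudin} W. Rudin, Some theorems on Fourier coefficients, {\em Proc. Amer. Math. Soc.} {\bf 10} (1959), 855--859.
\bibitem{Savare} G. Savar\'e, On the regularity of the positive part of functions, {\em Nonlinear Anal.} {\bf 27} (1996), 1055--1074.
\bibitem{SCHW} J. Shi, Z. Chen, J. Huang and H. Wang, Optimal deep nonparametric regression with uniformly bounded Lipschitz constants, arXiv:2611.23979.
\bibitem{Tartar} L. Tartar, Interpolation non lin\'eaire et r\'egularit\'e, {\em J. Funct. Anal.} {\bf 9} (1972), 469--489.
\bibitem{XZ1} Y. Xu and H. Zhang, Convergence of deep ReLU networks, arXiv:2107.12530.
\bibitem{XZ2} Y. Xu and H. Zhang, Convergence of deep convolutional neural networks, arXiv:2109.13542.
\bibitem{XZ3} Y. Xu and H. Zhang, Uniform convergence of deep neural networks with Lipschitz continuous activation functions and variable widths, arXiv:2306.01692.
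\bibitem{YZ} Y. Yang and D.-X. Zhou, Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression, arXiv:2304.01561.
\bibitem{Yarotsky} D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, {\em Proceedings of the 31st Conference on Learning Theory} (2018), 639--649.
\bibitem{Zhou} D.-X. Zhou, Universality of deep convolutional neural networks, {\em Appl. Comput. Harmon. Anal.} {\bf 48} (2020), 787--794.
\end{thebibliography}
}
\end{document}
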